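# The Exact Time Exponent of Swap-Based Simulated Annealing for User Selection on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit-based user selection in federated learning repeatedly seeks $m$ out of $K$ users that maximize a minimum plus an average. Peleg et al. show that simulated annealing finds such a set in the limit of infinitely many iterations. We determine how far this guarantee can be improved for annealing with uniformly proposed swaps and a random start (their Vanilla-SA). We consider instances with $m=\Theta(K)$, equally spaced speed indices and i.i.d. uniform bonuses, in the range where the best set excludes a constant fraction of the slowest users. For each fixed small $\varepsilon$, the best cooling schedule needs $K^{c(\varepsilon)+o(1)}$ iterations to come within $\varepsilon$ of the optimum. The lower bound covers every nonincreasing temperature sequence, even one adapted to the instance and the run, and two fixed temperatures attain it. The exponent is an optimized Kesten–Kozlov–Spitzer exponent, and it grows as $\varepsilon^{-3/4}$ with an explicit constant. Thus no single polynomial budget suffices for all accuracies, although these instances can be solved exactly in $O(K\log K)$ operations.

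## I. Introduction

Federated learning trains a model over many users without collecting their data [2]. Only some users take part in each round, and the round lasts as long as its slowest participant. Selection rules therefore combine a bottleneck term, which measures speed, with an additive term, which measures usefulness. Examples are the bandit scheduler of [3] and the PAUSE algorithm of Peleg et al. [1], whose additive term rewards generalization and unspent privacy budget.

Such a rule poses a combinatorial problem in every round, and both works address it by simulated annealing (SA). Using Hajek's theorem [4], the authors of [1] obtain convergence to an optimal set for two proposal graphs: the graph of all swaps (Vanilla-SA) and a tailored subgraph. They also count the cost of one iteration. The number of iterations is left open.

General theory does not supply this number. The results of Hajek [4] and Catoni [5] concern a fixed landscape and a growing time budget. For growing problems, SA is a polynomial-time approximation scheme for matchings [6] and minimum spanning trees [7], [8], and it solves certain random bisection instances [9]. Lower bounds for arbitrary schedules are known on specially constructed graphs [6], [10]. Those for planted cliques restrict the temperature or the starting state [11], [12]. Huse and Fisher [13] argued heuristically that disorder makes the residual energy decay as a power of the logarithm of time. We know of no earlier determination of the optimal time exponent, over all cooling schedules, for a random ensemble.

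We obtain this exponent for Vanilla-SA on a simple random model of the selection problem. The slowest selected user moves like a random walk in a random environment, whose traps are runs of slow but valuable users. Cooling deepens the traps, while heating weakens the drift toward the optimum. We show that no cooling schedule escapes this trade-off, and we compute its optimum. The trap exponent comes from Kesten, Kozlov and Spitzer [14], and the couplings are standard for particle systems [15]. The work lies in controlling the interacting, time-inhomogeneous chain uniformly over schedules.

Section II describes the model, Section III gives the results, and Section IV concludes. The longer proofs are in the Appendix.

*Notation:* We write $x^+=\max(x,0)$ and $\chi(x)=\min(1,e^x)$. Intervals of users are intervals of integers. Limits are taken as $K\to\infty$ unless stated otherwise, and constants may depend on all fixed parameters.

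## II. System Model and Preliminaries

### A. Preliminaries: The Selection Step

With the averaged reward of [1], each round requires maximizing
$$E(V)=\min_{k\in V}\mathrm{ucb}(k)+\frac1m\sum_{k\in V}v_k$$
over sets $V\subset\{1,\dots,K\}$ of size $m$. Here $\mathrm{ucb}(k)$ is an optimistic index of the speed of user $k$. The bonus $v_k$ is the weighted sum of its generalization and privacy rewards. We number the users by increasing index and call $\min V$ the *pivot*. The Pivot-and-Fill algorithm maximizes $E$ in $O(K\log K)$ operations [1, Prop. 1].

### B. Random Instances

Fix $\rho,\lambda,\varsigma>0$ and assume the following.

- **A1.** $m=\lfloor\rho K\rfloor$ and $\mathrm{ucb}(k)=u_0+\varsigma\lambda k/m$.
- **A2.** $v_k=v_0+\varsigma s_k$, where the $s_k$ are i.i.d. uniform on $[0,1]$.
- **A3.** $\rho<p<1$, where $p=\sqrt{2\lambda}$.

Up to an additive constant, $E=\varsigma H/m$, where
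$$H(V)=\lambda\min V+\sum_{k\in V}s_k .$$
We call $V$ *$\varepsilon$-optimal* if $H(V)\ge\max H-\varepsilon m$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ every interval $Q$ of users satisfies
$$\sup_{v\in[0,1]}\big|\,|\{k\in Q:s_k\le v\}|-v|Q|\,\big|\le\sqrt{|Q|}\log K. \tag{1}$$
A set with pivot $n$ occupies a fraction of about $q(n)=\rho/(1-n/K)$ of the users above $n$. Under (1), the largest $H$ among such sets is $m(h(q(n))+o(1))$, uniformly in $n$, where
$$h(q)=\frac\lambda\rho-\frac\lambda q+1-\frac q2,\qquad h(p)-h(q)=\frac{(p-q)^2}{2q}. \tag{2}$$
Thus the optimal occupancy is $p$, and A3 says that the optimal pivot is interior. Put $\varepsilon_0=(p-\rho)^2/(2\rho)$. For $0<\varepsilon<\varepsilon_0$, let $q_\varepsilon\in(\rho,p)$ solve $(p-q)^2/(2q)=\varepsilon$.

### C. Problem Formulation

Vanilla-SA starts from a uniformly random set. Iteration $j$ draws $x\in V$ and $y\notin V$ uniformly. It replaces $x$ by $y$ with probability $\chi(\beta_j\Delta)$, where $\Delta$ is the resulting change in $H$. This is the Metropolis rule at temperature $\varsigma/(m\beta_j)$ for $E$. We read the acceptance exponent printed in [1] with this standard sign.

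A *cooling schedule* is a nondecreasing sequence $\beta_j\in[0,\infty)$. Each $\beta_j$ may depend on the instance and on all earlier iterations. We ask how many iterations the best cooling schedule needs to visit an $\varepsilon$-optimal set.

## III. Optimal Cooling

### A. The Trap Exponent

For $\beta>0$ and $q\in(0,1)$, define
$$\phi=\phi_{\beta,q}=\frac{e^{\beta q}-1}{e^\beta-e^{\beta q}},\qquad f_{\beta,q}(s)=\frac{\phi e^{\beta s}}{1+\phi e^{\beta s}}.$$
This $\phi$ makes $\int_0^1f_{\beta,q}=q$. For $q\in(\rho,p)$, set
$$M(\beta,q,\kappa)=e^{-\kappa\beta\lambda}\int_0^1(1+\phi e^{\beta s})^\kappa\,ds,$$
$$\kappa(q)=\sup\{\kappa\in(0,1]:M(\beta,q,\kappa)<1\text{ for some }\beta>0\}.$$
Appendix D shows that this set is nonempty.

The following picture motivates the definition. In local equilibrium, a user $k$ above the pivot is selected with odds $\phi e^{\beta s_k}$. Moving the pivot past $k$ multiplies the Gibbs weight by $e^{\beta\lambda}/(1+\phi e^{\beta s_k})$. A walk in such an environment covers distance $K$ in time about $K^{1/\kappa}$ when $M=1$ has a root $\kappa\in(0,1)$ [14]. One unit of this time consists of $\Theta(K)$ iterations.

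### B. Running-Time Analysis

**Theorem 1.** *Assume A1–A3, fix $0<\varepsilon<\varepsilon_0$, and let*
$$c(\varepsilon)=1+\frac1{\kappa(q_\varepsilon)}.$$

*(i) Let $c<c(\varepsilon)$. There is a set of instances of probability $1-o(1)$ on which, uniformly over all cooling schedules, Vanilla-SA visits an $\varepsilon$-optimal set within $K^c$ iterations with probability $K^{-\omega(1)}$.*

*(ii) Let $c>c(\varepsilon)$. There is a constant $\beta$, independent of $K$ and the instance, with the following property. Use $\beta_j=\beta$ for the first half of $K^c$ iterations and $\beta_j=K$ for the second half. Then Vanilla-SA visits an $\varepsilon$-optimal set with probability $1-o(1)$.*

*Proof.* See Appendices B and C. ∎

**Theorem 2.** *Under A1–A3, as $\varepsilon\downarrow0$,*
$$c(\varepsilon)\sim C_p\,\varepsilon^{-3/4},\qquad C_p=\frac{\pi p^{3/4}(4-3p)}{2^{21/4}}.$$
*The leading constant is attained with first-phase inverse temperature $\beta\sim\pi(2p)^{-3/4}\varepsilon^{-1/4}$.*

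*Proof.* See Appendix D. ∎

Hence the best error achievable with $K^c$ iterations is asymptotic to $(C_p/c)^{4/3}$, where first $K\to\infty$ and then $c\to\infty$. An error tending to zero requires superpolynomial time. Polynomially many independent restarts cannot shorten the required run, because the probability in Theorem 1(i) is superpolynomially small.

### C. Special Case: Logarithmic Cooling

In our units, the schedules of [1] have the form $\beta_j=\zeta\log(1+j)/m$ with $\zeta$ bounded. This includes the accelerated schedule used in its experiments. An elementary argument shows that these schedules are far slower than the optimal one, on both graphs of [1].

**Proposition 1.** *Assume A1–A3 and $0<\varepsilon<\varepsilon_0$. Run such a schedule from a uniform start, proposing a uniform neighbor in a connected spanning subgraph of the swap graph. For some $c'>0$, with probability $1-o(1)$ no $\varepsilon$-optimal set is visited in $e^{c'K}$ iterations.*

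*Proof.* Step $j$ is reversible for $w_j(V)=\deg(V)e^{\beta_j(H(V)-\min H)}$, and $1\le w_j\le w_{j+1}$. By induction,
$$\mathbb P(V_j=V)\le w_j(V)\Big/\binom Km\le K^2(1+j)^{O(1)}\Big/\binom Km.$$
By (2), every $\varepsilon$-optimal set has pivot $\Omega(K)$. Such sets form a fraction $e^{-\Omega(K)}$ of all sets, so a union bound completes the proof. ∎

### D. Discussion

On these instances, the convergence guarantee for Vanilla-SA in [1] can be strengthened to a polynomial-time approximation scheme, and Theorem 1 gives its best possible degree. That degree diverges as $\varepsilon\to0$, even though Pivot-and-Fill solves the same instances in nearly linear time.

The result has three restrictions. Assumptions A1–A3 model a single round and are not derived from the bandit dynamics. Reheating is not allowed. Finally, Theorems 1 and 2 do not cover the tailored graph of [1, Alg. 3]. That graph keeps exactly the swaps that change the pivot, whereas our proof uses the other swaps to equilibrate the rest of the set.

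## IV. Conclusion

We found the exact time exponent of optimally cooled, swap-based annealing on a random model of federated user selection. It is governed by rare traps created by the bottleneck term, and it grows as $\varepsilon^{-3/4}$. Whether the tailored graph has the same exponent remains open.

## Appendix

### A. Auxiliary Results

Give every ordered pair $(x,y)$ a Poisson clock of rate $1/K$. Perform an iteration with this proposal whenever the clock rings while $x\in V_t$ and $y\notin V_t$. Iterations then occur at the constant rate $m(K-m)/K$. Each swap has rate $K^{-1}\chi(\beta(t)\Delta)$, where $\beta(t)$ is predictable and nondecreasing. We call $x$ and $y$ each other's *partners*.

Write $P_t=\min V_t$ and $q_t=q(P_t)$. Fix a horizon $T=K^D$ with $D$ constant, and put $G=\lceil\log^3K\rceil$. We condition on an instance satisfying (1). An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $K^{-\omega(1)}$, uniformly over schedules. We intersect polynomially many such events without comment.

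Define the *gap* and *level* of a user by
$$g(k,V)=(\min(V\setminus\{k\})-k)^+,\qquad \ell(k,V)=s_k-\lambda g(k,V).$$
Adding $k$ to $V\setminus\{k\}$ raises $H$ by $\ell(k,V)$. Therefore
$$\Delta=\ell(y,V)-\ell(x,V\cup\{y\})=\ell(y,V\setminus\{x\})-\ell(x,V). \tag{3}$$
In particular, $\Delta\ge\ell(y,V)-s_x$. If $y<\min V$, then $\Delta=s_y-s_x-\lambda(\min V-y)$.

A *comparison chain* on an interval $B$ has states $A\subseteq B$. With $\hat A=A\cup\{\max B+1\}$, it inserts $k$ at rate $a_k(g)$ and deletes $k$ at rate $d_k(g)$, where $g=g(k,\hat A)$. We require $a_k$ to be nonincreasing, $d_k$ to be nondecreasing, and all rates to be at most 2. A *free chain* has constant rates, and its $B$ may be any set.

**Lemma 1.** *The following hold on any time interval bounded by stopping times.*

*(a) Suppose that for each $k\in B$ with $g=g(k,V_t)\le|B|$, SA inserts $k$ (if absent) at rate at least $a_k(g)$ using partners outside $B$, and removes $k$ (if present) at rate at most $d_k(g)$. Then there is a coupling that preserves $A_t\subseteq V_t$ as long as $|A_t|\ge2$. For a free chain whose rate bounds hold for all $k\in B$, no condition on $|A_t|$ is needed. Disjoint intervals can be treated together, with independent chains, if partners outside their union suffice.*

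*(b) Let $B=[1,n]$. Suppose that SA inserts each absent $k\in B$ at rate at most $a_k(g(k,V_t))$. Suppose also that it removes each present $k\in B$ at rate at least $d_k(g(k,V_t))$ using partners outside $B$. Then there is a coupling that preserves $V_t\cap B\subseteq A_t$.*

*Proof.* In (a), $A\subseteq V$ and $|A|\ge2$ imply $g(k,V)\le g(k,\hat A)\le|B|$. Accompany every swap that removes a member of $A$ by its deletion from $A$. Attach every insertion into $A$ of a user $k\notin V$ to a swap that inserts $k$ with an outside partner. The rate bounds and monotonicity permit this. Perform the remaining moves of $A$ independently.

No swap is attached to two moves, so the comparison chains have the prescribed joint generator. After the hypotheses fail, they continue on their own.

In (b), $g(k,\hat A)\le g(k,V)$. The same construction applies with insertions and deletions interchanged. ∎

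Suppose now that $a_k(g)/d_k(g)=z_ke^{-bg}$ with $b\ge0$. Let $\mu$ be the product measure with odds $z_k$. The chain is reversible for
$$w(A)=e^{b(\min\hat A-\min B)}\mu(A).$$
Put $Y_k=(1+z_k)e^{-b}$.

**Lemma 2.** *(a) Started from $\mu$, this chain reaches $\{|A|\le1\}$ by time $T$ with probability at most*
$$(1+2|B|T)\Big(1+\sum_{k\in B}z_k\Big)\prod_{k\in B}Y_k^{-1}.$$

*(b) Let $B=[1,n]$, start from $\{n\}$, and put $S_j=\prod_{k=j}^nY_k$, with $S_{n+1}=1$. The expected time to reach $\emptyset$ is at most*
$$\frac{e^b}{z_nd_n(1)}\sum_{j\le n+1}S_j.$$
*The probability of reaching $\{\min\hat A\le i\}$ by time $T$ is at most $(1+2nT)e^bz_n^{-1}\sum_{j\le i}S_j$.*

*Proof.* If the initial law is at most $Cw$, then so is the law at every later time. By reversibility, the flow into a set $\mathcal S$ is at most $2|B|Cw(\mathcal S)$. Hence $\mathcal S$ is visited by time $T$ with probability at most $C(1+2|B|T)w(\mathcal S)$.

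For (a), use $\mu\le w$ and $w(|A|\le1)\le e^{b|B|}\mu(|A|\le1)$.

For (b), note that $w(\min\hat A=j)/w(\{n\})\le e^bS_j/z_n$. This gives the probability bound. By the commute-time identity [16], the expected passage time across an edge is at most the total weight divided by that edge's conductance. The edge from $\{n\}$ to $\emptyset$ has conductance $w(\{n\})d_n(1)$. ∎

Fix any $\beta_0\in(0,1]$ with $e^{\beta_0\lambda}<1+\rho/6$.

**Lemma 3.** *W.o.p., the following hold up to time $T$.*

*(a) $P_t\le G$ at time zero and while $\beta(t)<\beta_0$.*

*(b) The pivot varies by $O(G)$ in each unit of time, and the second smallest member of $V_t$ is at most $P_t+O(G)$.*

*Proof.* (a) Take $B=[1,G]$. By (3), while $\beta(t)<\beta_0$, Lemma 1(a) applies with $a_k(g)=(\rho/6)e^{-\beta_0\lambda g}$ and $d_k=1$. Reveal $V_0\cap B$ one user at a time. Each user is present with conditional probability at least $(m-G)/K$, so $V_0$ can be coupled to contain a sample of $\mu$. Here $Y_k$ is a constant larger than 1, and Lemma 2(a) gives (a).

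(b) When $\beta(t)\ge\beta_0$, the pivot jumps down by $g$ at rate at most $\chi(\beta_0(1-\lambda g))$. The sum of such jumps in unit time has a bounded exponential moment, so it is at most $G$ w.o.p. Together with (a), this shows that the pivot falls by at most $3G$ within any two consecutive unit intervals.

Call $k$ *valuable* if $s_k\ge1-\rho/4$. By (1), every interval $Q$ of $G$ users contains $\Omega(G)$ valuable users, and there are at most $\rho K/3$ in total. An absent valuable user above the pivot is thus inserted at rate at least $\rho/2$ by partners that are not valuable. Every user is removed at rate at most 1.

Fix $Q$ and an integer $t\ge1$, and compare with free chains. W.o.p., if the pivot stays below $Q$ during $[t-1,t]$, then $|V_t\cap Q|=\Omega(G)$. For $t=0$, the same bound follows from the uniform start. Comparison with independent rate-one deletions then shows that, w.o.p., two of these users remain throughout $[t,t+1]$.

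Take a union bound over $Q$ and apply this to $Q=(P_t+3G,P_t+4G]$. The bound on descents keeps the pivot below this interval during $[t-1,t]$, which proves (b). ∎

Next define the equilibrium insertion and removal rates, with $f=f_{\beta,q}$:
$$I_{\beta,q}(\ell)=\frac\rho q\int_0^1\chi(\beta(\ell-s))f(s)\,ds,$$
$$R_{\beta,q}(\ell)=\frac\rho q\int_0^1\chi(\beta(s-\ell))(1-f(s))\,ds.$$
For $q\ge\rho$, both are at most 1. Since $\chi(x)=e^x\chi(-x)$,
$$I_{\beta,q}(\ell)/R_{\beta,q}(\ell)=\phi e^{\beta\ell}. \tag{4}$$
For $\ell\le1$, we also have
$$I(\ell)=e^{\beta\min(\ell,0)}I(\ell^+),\qquad I(\ell^+)\ge\rho e^{-\beta},\qquad R(\ell)\ge\rho(1-q)e^{-\beta}. \tag{5}$$

The rate $I$ is nondecreasing, and $R$ is nonincreasing, in both $\ell$ and $q$. Only the dependence of $I$ on $q$ needs comment. For $q'>q$, the ratio $f_{\beta,q'}/f_{\beta,q}$ decreases in $s$. The probability density $f_{\beta,q}/q$ therefore decreases stochastically in $q$, and it is integrated against a nonincreasing function.

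Fix $\gamma\in(0,1/10]$, and put
$$T_0=\lceil K^\gamma\rceil,\qquad W=K^{2\gamma},\qquad \eta=K^{-\gamma/3}.$$
The *epoch* of $\bar\beta\ge\beta_0$ is $[\bar\beta,(1+K^{-\gamma})\bar\beta)$ if $\bar\beta<K^\gamma$, and $[\bar\beta,\infty)$ otherwise.

**Lemma 4.** *Uniformly in deterministic $\bar\beta\ge\beta_0$, the following hold w.o.p. They hold at every $t\in[T_0+1,T]$ such that $q_t\le(1+p)/2$ and $\beta(\cdot)$ lies in the epoch of $\bar\beta$ throughout $[t-T_0-1,t]$.*

*(a) For all $v\in[0,1]$,*
$$\Big|\frac{|\{x\in V_t:s_x\le v\}|}K-\frac\rho{q_t}\int_0^vf_{\bar\beta,q_t}\Big|\le\eta.$$

*(b) An absent user of level $\ell$ is inserted at rate*
$$e^{\beta(t)\min(\ell,0)}\big(I_{\bar\beta,q_t}(\ell^+)+O(\eta)\big).$$
*A present user of level $\ell$ is removed at rate $R_{\bar\beta,q_t}(\ell)+O(\eta)$. These estimates remain valid if we disregard any $O(\sqrt K)$ partners and all partners below the pivot.*

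*Proof.* (a) Start at an integer time $t_0$, with pivot $n$, and let $Z=[n+W,K]$. Stop when the pivot leaves $[n-W,n+W)$ or $\beta$ leaves the epoch. By Lemma 3, w.o.p. the pivot does not leave during the next $T_0+1$ time units. Before stopping, every swap within $Z$ has $\Delta=s_y-s_x$.

Let $U_t\subseteq Z$ be the exclusion process with jump rates $K^{-1}\chi(\bar\beta(s_y-s_x))$. Start it from the product measure with marginals $f_{\bar\beta,q(n)}(s_k)$. This measure is reversible by detailed balance.

Apply Hoeffding's inequality and (1), then stationarity and the bound $K$ on the total jump rate. W.o.p., throughout the interval,
$$|\{x\in U_t:s_x\le v\}|=|Z|\int_0^vf_{\bar\beta,q(n)}+O(K^{2/3})\quad\text{for all }v. \tag{6}$$

Drive $U$ and $V$ by the same clocks and the same uniform acceptance variables. Let
$$X^+=|(V\cap Z)\setminus U|,\qquad X^-=|U\setminus V|,\qquad X=X^++X^-.$$
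Then $|X^+-X^-|=O(K^{2/3})$ by (6). A jump attempt that passes both acceptance tests sorts the two occupation variables in each process, and so cannot increase $X$. There are two other sources of increase before stopping.

- Swaps with exactly one end in $Z$ occur at rate $O(W)$.
- The two acceptance tests disagree at rate $O(K^{1-\gamma})$. In a bounded epoch, their probabilities differ by at most $K^{-\gamma}$. In an unbounded epoch, they differ by at most $e^{-K^\gamma|s_x-s_y|}$, which we sum using (1).

Each of these events increases $X$ by at most 2.

Now take two discrepancies of opposite sign. One of the two jump directions between them is accepted with probability one at every temperature, and that jump removes both. Thus $X$ decreases by 2 at rate at least $X^+X^-/K$. Whenever $X\ge x_0:=K^{1-2\gamma/5}$, this rate is at least $K^{1-4\gamma/5}/5$.

This dominates the rate of increase, and $T_0K^{1-4\gamma/5}\gg K$. Comparison with a biased random walk shows that, w.o.p., $X$ falls below $x_0$ within time $T_0$ and then stays below $2x_0$ until stopping or time $t_0+T_0+1$. Part (a) follows from (6), from $|q_t-q(n)|=O(W/K)$, and from $\int|f_{\bar\beta,q}-f_{\bar\beta,q'}|=|q-q'|$.

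(b) By (a) and (1), the absent users above the pivot have the corresponding profile $1-f$. Integration against a monotone function with values in $[0,1]$ gives an error $O(\eta)$. Replacing $\beta(t)$ by $\bar\beta$ in these integrals costs $O(K^{-\gamma})$.

For an insertion of $y$, (3) gives $\Delta=\ell-s_x$, except when $x=P_t<y$. In that case $\ell\ge0$, and the exceptional partner contributes at most $1/K$. For $\ell<0$, the factor $e^{\beta(t)\ell}$ is common to all partners.

For a removal, $\Delta=s_y-\ell$ whenever $y$ lies above the second smallest member of $V_t$. Partners between the two smallest members contribute $O(G/K)$ by Lemma 3. Partners below the pivot contribute $O(1/K)$, since $\beta(t)\ge\beta_0$.

Finally, disregarding $O(\sqrt K)$ partners stays within the stated errors. ∎

### B. Proof of Theorem 1(i)

We prove the following statement.

> **(L)** Let $q\in(\rho,p)$ and $D<1/\kappa(q)$. There are $q_2<q$ and a set of instances of probability $1-o(1)$ on which, w.o.p., $q_t<q_2$ for all $t\le T=K^D$.

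Take $q=q_\varepsilon$ and $c-1<D<1/\kappa(q)$. The first $K^c$ iterations end before time $T$ w.o.p., so (L) and (2) prove the theorem.

If $\kappa(q)=1$, then (L) follows from Lemma 3. Assume therefore that $\kappa(q)<1$ and, enlarging $D$ if necessary, that $D>1$. We must have $q>\lambda$. Otherwise
$$M(\beta,q,1)=e^{-\beta\lambda}\big(1+\phi(e^\beta-1)/\beta\big)\longrightarrow0\qquad(\beta\to\infty),$$
which would give $\kappa(q)=1$.

**Step 1: Parameters.** Choose $D'>D$, $\kappa_1>\kappa(q)$ and $\gamma\le1/10$ with $\kappa_1D'<1-4\gamma$. Fix $q_0\in(\max(\lambda,\rho),q)$, and put
$$e_0=(q_0-\lambda)/3,\qquad L_0=\Big\lfloor\frac{\log K}{2\log(1/e_0)}\Big\rfloor .$$
Choose a constant $\beta_1>\beta_0$ so large that $e^{-\beta_1q_0}\le1/2$ and $(e^{2e_0\beta_1}/4)^{L_0}\ge K^{D'}$ for all large $K$.

For each $\beta>0$, the function $M(\beta,q,\cdot)$ is strictly convex. It equals 1 at zero and is at least 1 on $(\kappa(q),1]$. Hence $M(\beta,q,\kappa_1)>1$. By compactness, we can choose $q_1\in(q_0,q)$ and $\delta\in(0,1/3)$ such that the variables
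$$z_k=\frac{1-\delta}{1+\delta}\,\phi_{\bar\beta,q_1}e^{\bar\beta s_k},\qquad Y_k=(1+z_k)e^{-\bar\beta\lambda} \tag{7}$$
satisfy $\mathbb EY_k^{\kappa_1}\ge1+\delta$ for every $\bar\beta\in[\beta_0,\beta_1]$. Fix $q_2\in(q_1,q)$, and partition $[\beta_0,\infty)$ into $N=O(K^\gamma\log K)$ consecutive epochs.

**Step 2: Traps are plentiful.** Consider an epoch with left endpoint $\bar\beta$.

If $\bar\beta\le\beta_1$, a *trap* is an interval of at most $C\log K$ users on which $\prod Y_k\ge K^{D'}$. To estimate its probability, tilt the law of each $s_k$ by $Y_k^{\kappa_1}/\mathbb EY_k^{\kappa_1}$. By convexity, $\log Y_k$ has tilted mean at least $\log(1+\delta)/\kappa_1$, and it is uniformly bounded. For large $C$, the running product therefore reaches $K^{D'}$ within $C\log K$ steps with tilted probability at least $1/2$.

At that first passage, the likelihood ratio of the original law to the tilted law is $\Omega(K^{-\kappa_1D'})$. So a trap begins at a given user with probability $\Omega(K^{-1+4\gamma})$.

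If $\bar\beta>\beta_1$, a trap is an interval of $L_0$ users that all have $s_k\ge1-e_0$. Its probability is at least $K^{-1/2}$. Since $\phi_{\bar\beta,q_1}\ge\frac12e^{-\bar\beta(1-q_1)}$, its users have $Y_k\ge e^{2e_0\bar\beta}/4$. Again $\prod Y_k\ge K^{D'}$.

Disjoint segments are independent. By a Chernoff bound, with probability $1-o(1)$, every interval of $K^{1-3\gamma}$ users contains $r=\lceil\log^2K\rceil$ disjoint traps for every epoch. Fix such an instance.

**Step 3: Reduction to one epoch.** Suppose $q_t$ reaches $q_2$ by time $T$. Consider its last passage from $q_1$ to $q_2$ before this happens. By Lemma 3(a), $\beta(t)\ge\beta_0$ during this passage. The pivot advances by $\Theta(K)$, and the epoch changes at most $N$ times.

By Lemma 3(b), there is thus an integer time $t_0$ from which the pivot advances by $K^{1-2\gamma}$ while $\beta$ stays in one epoch and $q_t\in[q_1,q_2]$. It suffices to exclude this w.o.p. for each fixed $t_0$.

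Condition on the past at $t_0$. Choose $r$ traps for the current epoch within
$$[P_{t_0}+W,\;P_{t_0}+W+K^{1-3\gamma}].$$
W.o.p. the pivot stays below them for $2T_0+1$ time units. Wait $T_0+1$ units, after which Lemma 4 applies. Then run free chains on the traps for $T_0$ units, starting empty and using the rates $a_k(0),d_k(0)$ specified below. Finally, run comparison chains with rates $a_k(g),d_k(g)$.

We show next that Lemma 1(a) applies until the epoch changes or $q_t$ leaves $[q_1,q_2]$. We also show that, in the final stage, each chain keeps at least two users until time $T$ with probability at least $1/2$. The chains are independent, and one surviving chain blocks the pivot. The probability of passing all traps is therefore at most $2^{-r}=K^{-\omega(1)}$, apart from the exceptional events of Lemmas 3 and 4.

**Step 4: The case $\bar\beta\le\sqrt{\log K}$.** Take
$$a_k(g)=(1-\delta)I_{\bar\beta,q_1}(s_k-\lambda g),\qquad d_k(g)=(1+\delta)R_{\bar\beta,q_1}(s_k-\lambda g).$$
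The lower bounds in (5) are $K^{-o(1)}$. Also, $(\beta(t)-\bar\beta)g=o(1)$ for $g=O(\log K)$. Lemma 4(b) and monotonicity in $q$ thus give the hypotheses of Lemma 1(a).

By (4), the odds are those in (7), with $b=\bar\beta\lambda$. The free chains relax at rate at least $K^{-o(1)}$. After time $T_0$, the law on each trap is therefore within $o(1)$ of $\mu$ in total variation. Since $z_k\le K^{o(1)}$, Lemma 2(a) bounds the failure probability of each chain by
$$o(1)+K^{D-D'+o(1)}=o(1).$$

**Step 5: The case $\bar\beta>\sqrt{\log K}$.** A trap user with gap at most 1 has level $\ell\ge1-q_1+2e_0$. By (4),
$$R_{\bar\beta,q_1}(\ell)\le2e^{-2e_0\bar\beta}.$$
Integrating over $[1-q_1+e_0,\,1-q_1+2e_0]$ gives $I_{\bar\beta,q_1}(\ell)\ge\rho e_0/2$. By Lemma 4(b), we may therefore take
$$(a_k(g),d_k(g))=\begin{cases}(\rho e_0/3,\ \log^{-3}K),&g\le1,\\ (0,\ 1),&g\ge2.\end{cases}$$
The free stage fills a trap completely with probability $1-o(1)$.

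While $|A|\ge2$, let $\Psi(A)$ count the vacancies in the trap, counting twice those above $\min A$. A rate-one deletion removes $\min A$ when its successor is vacant, and it does not increase $\Psi$. Other deletions have total rate $O(\log^{-2}K)$ and increase $\Psi$ by at most 2. Every insertion decreases $\Psi$, and insertions have total rate at least $\rho e_0/3$ whenever $\Psi>0$.

Consequently $(\log K)^{\Psi/2}$ has negative drift when $\Psi>0$, and drift at most 1 when $\Psi=0$. Reaching $|A|\le1$ forces $\Psi\ge L_0-1$. By optional stopping, this happens before time $T$ with probability at most
$$(1+T)(\log K)^{-(L_0-1)/2}=o(1).$$
This proves (L). ∎

### C. Proof of Theorem 1(ii)

Choose $\beta>0$ and $\kappa\in(0,1]$ with $1/\kappa<c-1$ and $M(\beta,q_\varepsilon,\kappa)<1$. Take $\beta_0\le\beta$ and $T=K^c$. By continuity, there are $q_2\in(q_\varepsilon,p)$ and $\delta\in(0,1)$ such that
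$$z_k=\frac{1+\delta}{1-\delta}\phi_{\beta,q_2}e^{\beta s_k},\qquad Y_k=(1+z_k)e^{-\beta\lambda}$$
satisfy $\varrho:=\mathbb EY_k^\kappa<1$. Define
$$\Lambda=\sum_{n\le K}\sum_{j\le n+1}\prod_{k=j}^nY_k.$$
Subadditivity of $x^\kappa$ gives $\mathbb E\Lambda^\kappa\le K/(1-\varrho)$. By Markov's inequality, with probability $1-o(1)$,
$$\Lambda\le(K\log K)^{1/\kappa},\qquad \prod_{k=j}^nY_k\le e^{-K^{1/3}}\quad\text{whenever }n-j\ge\sqrt K. \tag{8}$$
Fix such an instance. Let $n_2$ be the largest integer with $q(n_2)\le q_2$.

Consider the first phase. Let $n\le n_2$, and start at a stopping time, no earlier than $T_0+1$, at which $P\ge n$. On $[1,n]$, run the comparison chain from $\{n\}$ with rates
$$a_k(g)=(1+\delta)I_{\beta,q_2}(s_k-\lambda g),\qquad d_k(g)=(1-\delta)R_{\beta,q_2}(s_k-\lambda g).$$
By Lemma 2(b) and (8), w.o.p. this chain stays above $n-\sqrt K$ until time $T$.

While $n-\sqrt K\le P_t\le n_2$, only $O(\sqrt K)$ partners in $[1,n]$ lie above the pivot. Lemma 4(b) with $\bar\beta=\beta$, together with (5) and monotonicity in $q$, then verifies Lemma 1(b). Thus, w.o.p., the comparison chain contains $V_t\cap[1,n]$ until the pivot exceeds $n_2$.

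Apply this successively for $n=1,2,\dots$, starting each comparison when the pivot first reaches or passes $n$ after time $T_0+1$. The pivot exceeds $n$ no later than the time at which the chain empties. By Lemma 2(b), the expected emptying times sum to $O(\Lambda)$. Hence, with probability $1-o(1)$, the pivot reaches $n_2$ by time $K^{1/\kappa+o(1)}$. This is before the first phase ends, at time $\Theta(K^{c-1})$.

W.o.p., the pivot then stays above $n_2-2\sqrt K$ for the rest of that phase. Indeed, consider a final descent from $n_2$ to below this level. At the first integer time in the descent, Lemma 3 gives $P\ge n$ for a fixed $n=n_2-O(G)$. The comparison started at that time keeps $P\ge n-\sqrt K$, a contradiction. A union bound covers all integer starting times.

Nor does the pivot overshoot. Appendix D shows that $\kappa(q)\to0$ as $q\uparrow p$. Applying (L) with $q$ close to $p$ therefore gives $q_t<p$ throughout the run, w.o.p.

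Finally, look $T_0+1$ time units into the second phase, which w.o.p. lasts longer than this. By Lemma 3, $q_2-o(1)\le q_t<p$. Apply Lemma 4(a) with $\bar\beta=K$. The profile $f_{K,q_t}$ differs from the indicator of $[1-q_t,1]$ by $o(1)$ in $L^1$. Hence
$$H(V_t)=m\big(h(q_t)+o(1)\big).$$
Since $q_2>q_\varepsilon$, equation (2) shows that $V_t$ is $\varepsilon$-optimal. ∎

### D. Proof of Theorem 2

Let $s$ be uniform on $[0,1]$, and write
$$\psi(s)=\beta^{-1}\log(1+\phi e^{\beta s}),\qquad \xi=\psi(s)-\lambda,\qquad \vartheta=\lambda-q^2/2.$$
Then $M=\mathbb Ee^{y\xi}$ with $y=\kappa\beta$.

As $\beta\to\infty$, we have $\phi=e^{-\beta(1-q)}(1+O(e^{-c'\beta}))$ for some $c'>0$, uniformly for $q\in[\rho,p]$. Use
$$\log(1+e^x)=x^++\log(1+e^{-|x|}),\qquad \int_{\mathbb R}\log(1+e^{-|x|})\,dx=\frac{\pi^2}6.$$
These give
$$\mathbb E\xi=-\vartheta+\frac{\pi^2}{6\beta^2}+O(e^{-c'\beta}). \tag{9}$$
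For $q<p$, this is negative when $\beta$ is large. Then $M<1$ for small $\kappa$, so $\kappa(q)>0$.

Now let $q\uparrow p$, so that $\vartheta\downarrow0$. Since $0<\psi'<1$ and $\psi(1)-\psi(0)=q$, we have $\psi(s)\ge\psi(0)+(s-1+q)^+$. Consequently
$$\mathbb E\xi\ge\beta^{-1}\log(1+\phi)-\vartheta.$$
Also $\phi\ge qe^{-\beta}$. By Jensen's inequality, $M<1$ requires $\mathbb E\xi<0$, and therefore forces $\beta\to\infty$.

In this limit, $\xi$ converges uniformly to $(s-1+p)^+-\lambda$. That variable has mean zero and variance
$$\sigma^2=\frac{p^3}3-\frac{p^4}4.$$
The inequality $e^x\ge1+x+(x^+)^2/2$ shows that $M<1$ also forces $y=O(\vartheta)$. In this range,
$$M=1+y\,\mathbb E\xi+\tfrac12(\sigma^2+o(1))y^2 .$$
By (9), the condition $M<1$ is thus equivalent to
$$\kappa<\frac{2+o(1)}{\sigma^2}\left(\frac\vartheta\beta-\frac{\pi^2+o(1)}{6\beta^3}\right).$$
The right side is asymptotically maximized at $\beta=\pi/\sqrt{2\vartheta}$, which gives
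$$\kappa(q)\sim\frac{4\sqrt2\,\vartheta^{3/2}}{3\pi\sigma^2}.$$
At $q=q_\varepsilon$, we have $\vartheta\sim\sqrt2\,p^{3/2}\varepsilon^{1/2}$. Substitution yields both formulas of Theorem 2. ∎

## References

[1] O. Peleg, N. Lang, D. Ben Ami, S. Rini, N. Shlezinger, and K. Cohen, "PAUSE: Low-latency and privacy-aware active user selection for federated learning," arXiv:2503.13173, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] D. Ben Ami, K. Cohen, and Q. Zhao, "Client selection for generalization in accelerated federated learning: A multi-armed bandit approach," arXiv:2303.10373, 2023.

[4] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

[5] O. Catoni, "Rough large deviation estimates for simulated annealing: Application to exponential schedules," *Ann. Probab.*, vol. 20, 1992.

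[6] G. H. Sasaki and B. Hajek, "The time complexity of maximum matching by simulated annealing," *J. ACM*, vol. 35, 1988.

[7] I. Wegener, "Simulated annealing beats Metropolis in combinatorial optimization," in *ICALP*, 2005.

[8] B. Doerr, A. Rajabi, and C. Witt, "Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem," arXiv:2204.02097, 2022.

[9] M. Jerrum and G. B. Sorkin, "The Metropolis algorithm for graph bisection," *Discrete Appl. Math.*, vol. 82, 1998.

[10] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, "Time lower bounds for the Metropolis process and simulated annealing," arXiv:2312.13554, 2023.

[11] M. Jerrum, "Large cliques elude the Metropolis process," *Random Struct. Algorithms*, vol. 3, 1992.

[12] Z. Chen, E. Mossel, and I. Zadik, "Almost-linear planted cliques elude the Metropolis process," in *SODA*, 2023.

[13] D. A. Huse and D. S. Fisher, "Residual energies after slow cooling of disordered systems," *Phys. Rev. Lett.*, vol. 57, 1986.

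[14] H. Kesten, M. V. Kozlov, and F. Spitzer, "A limit law for random walk in a random environment," *Compositio Math.*, vol. 30, 1975.

[15] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
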